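# Limits of Concavity Cuts for the Minimum Sum-of-Squared Error Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Xia write the minimum sum-of-squared error clustering problem as a concave program and solve it by Tuy's cuts. We determine what concavity of their objective can certify in the worst case, for any fixed number $k\ge2$ of clusters. On the $n$ vertices of a regular simplex, $2^{\Omega(n)}$ cuts from simplicial cones are needed to certify any fixed positive fraction of the optimum, however the cones are chosen. The same bound holds for conical and simplicial branch-and-bound. Concavity itself is exponentially stronger. For every $\delta>0$ and every set of $n$ points in any dimension, the values of the objective at $n^{C(k,\delta)}\exp((\Lambda_k+\delta)/\varepsilon)$ suitable points certify the fraction $1-\varepsilon$. Here $\Lambda_2=1/2$ and $\Lambda_k=(k-1)^2\ln(k-1)/(k(k-2))$ for $k\ge3$. This bounds the size of a certificate, not a running time. We prove that the constant $\Lambda_k$ is best possible for every $k$.

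## 1 Introduction.

In *minimum sum-of-squared error clustering* (MSSC, or K-means), $n$ points are divided into $k$ groups so that the total squared distance to the group centroids is least. A global method for this problem must both find a good clustering and prove that no other is much better. This paper is about the cost of the second task.

Peng and Xia [18] base such a proof on the concavity of the objective in the assignment variables. They adapt Tuy's cuts [21] and show that finitely many suffice. They note that Tuy's method is exponential for general concave programs, and leave open whether the special features of MSSC reduce its complexity.

We first describe the kinds of proof that concave minimization methods produce, and then state our results.

### 1.1 Problem description.

Let $k\ge2$, and let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ include at least $k+1$ distinct points.

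**Concave program** For $\mathbf z\in\mathbb R^n$ put $N(\mathbf z)=\sum_i z_i$ and

$$\sigma(\mathbf z)=\inf_{\mathbf c\in\mathbb R^d}\sum_{i=1}^n z_i\|\mathbf a_i-\mathbf c\|^2 .$$

Being an infimum of linear functions, $\sigma$ is concave, positively homogeneous and upper semicontinuous. When $N(\mathbf z)>0$,

$$\sigma(\mathbf z)=\sum_i z_i\|\mathbf a_i\|^2-\frac{\|\sum_i z_i\mathbf a_i\|^2}{N(\mathbf z)} .\tag{1}$$

For $Z\in\mathbb R^{n\times k}$ with columns $\mathbf z_j$, let $s(Z)=\sum_j\sigma(\mathbf z_j)$. This is the objective of [18]. We call $Z$ *admissible* if $s(Z)>-\infty$. Its entries may be negative.

Let $H$ be the affine space of $n\times k$ matrices whose rows sum to 1, and let $P=\{X\in H:X\ge0\}$. The $k^n$ vertices of $P$ are the *assignments*. An assignment with no zero column is a *clustering*. The minimum of $s$ on $P$ is positive and is attained at a clustering. We denote it by $\mathrm{OPT}$.

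**Certificates** A finite set of admissible matrices $Z_t$ *proves $\gamma$ at* $X\in H$ if there are numbers $\lambda_t$ with

$$X=\sum_t\lambda_tZ_t,\qquad \lambda_t\ge0,\qquad \sum_t\lambda_t s(Z_t)\ge\gamma .\tag{2}$$

Concavity and homogeneity then give $s(X)\ge\gamma$. The set is a *$\gamma$-certificate* if it proves $\gamma$ at every clustering. Its size counts evaluations of $s$. For example, if a polytope contains $P$ and $s\ge\gamma$ at its vertices, as in outer approximation, then these vertices form a $\gamma$-certificate.

**Covers by simplices** A *simplex* is a nonempty list of admissible matrices $Z_t$ with labels $\iota_t\in\{0,1\}$ such that the pairs $(Z_t,\iota_t)$ are linearly independent. Label 1 marks a vertex, and label 0 marks the direction of an unbounded edge. The simplex *proves $\gamma$ at* $X$ if (2) holds with $\sum_t\iota_t\lambda_t=1$. A family of simplices is a *$\gamma$-cover* if, at every clustering, one of them proves $\gamma$. Cutting, conical and simplicial algorithms all produce covers (§3.1).

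### 1.2 Our results.

MSSC is NP-hard for $k=2$ [1], and there are conditional lower bounds on the time needed to approximate it [5, 11]. For fixed $k$ and $\varepsilon$, however, a $(1+\varepsilon)$-approximation can be found in randomized linear time [14]. Hardness results therefore give no reason to expect cuts to be slow at a fixed tolerance. In [20], Ryner, Kronqvist and Karlsson use the concave formulation successfully on low-dimensional data. Unconditional exponential bounds are known for branch-and-bound in integer programming [6], but they concern linear objectives and different pruning rules.

The closest results we know are about Euclidean balls. Bounds on polytopes with few vertices [2] limit norm maximization in the oracle model [4]. Gandikota, Kane, Maity and Mazumdar [7] show that $\exp(\Theta(d/R^2))$ vertices, up to polynomial factors, are necessary and sufficient for a polytope lying between concentric balls of radii 1 and $R$ in $\mathbb R^d$. For arbitrary data, the sampling argument of Inaba, Katoh and Imai [10] yields a $(1-\varepsilon)\mathrm{OPT}$-certificate of size $kn^{\lceil1/\varepsilon\rceil}$, obtained by replacing each cluster with $\lceil1/\varepsilon\rceil$ random members.

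Our first result (Theorem 1) is that, on the vertices of a regular simplex, an $\alpha\,\mathrm{OPT}$-cover has $2^{\Omega(n)}$ members for every fixed $k\ge2$ and $\alpha\in(0,1]$. One simplex always proves the bound 0. Thus, in the worst case, subexponentially many cuts from simplicial cones improve on the trivial bound by only $o(\mathrm{OPT})$. For such cuts, this answers the question of [18] negatively.

Our second result locates the limit of all proofs of the form (2). Define

$$\Lambda_2=\frac12,\qquad \Lambda_k=\frac{(k-1)^2\ln(k-1)}{k(k-2)}\quad(k\ge3).$$

On the same data, a $(1-\varepsilon)\mathrm{OPT}$-certificate has size at least $\exp(\Lambda_k/(\varepsilon+k/n)-k)$ (Theorem 2). Conversely, for every $\delta>0$, every data set has such a certificate of size at most $n^{C(k,\delta)}\exp((\Lambda_k+\delta)/\varepsilon)$ (Theorem 3). So $1/\varepsilon$ can be removed from the exponent of $n$, and $\Lambda_k$ is its exact coefficient. None of these results uses a complexity assumption.

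In §2 we introduce the hard data and prove the geometric fact behind Theorem 1. Covers are treated in §3 and general certificates in §4. Examples follow in §5.

Vectors are bold, $\mathbf e$ is the all-ones vector, and $\bar X$ is the $n\times k$ matrix with all entries $1/k$. Matrices carry the Frobenius inner product and norm. The standard normal distribution function is $\Phi$, and $y_+=\max(y,0)$.

## 2 Characteristics of the hard data and of polyhedra with many assignments.

By the *standard data* we mean the $n$ coordinate unit vectors of $\mathbb R^n$, where $n>k$.

**Proposition 1** *For the standard data, $Z$ is admissible iff each column is zero or has positive sum. In that case*

$$s(Z)=\mathbf e^TZ\mathbf e-q(Z),\qquad q(Z)\stackrel{\rm def}{=}\sum_{j:\,\mathbf z_j\ne\mathbf 0}\frac{\|\mathbf z_j\|^2}{N(\mathbf z_j)} .$$

*Every clustering has value $\mathrm{OPT}=n-k$, and there are at least $e^{-k}k^n$ clusterings. If (2) holds at $X\in H$, then*

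$$\sum_t\lambda_t\,\mathbf e^TZ_t\mathbf e=n,\qquad \sum_t\lambda_t\,q(Z_t)\le n-\gamma .\tag{3}$$

**Proof:** Here $\sigma(\mathbf z)=\inf_{\mathbf c}\,[N(\mathbf z)(1+\|\mathbf c\|^2)-2\mathbf z^T\mathbf c]$. This gives the description of admissible matrices and the formula for $s$. A clustering has $q=k$. Placing the first $k$ points in different groups gives $k!\,k^{n-k}\ge e^{-k}k^n$ clusterings. Finally, (3) follows from (2) and $\mathbf e^TX\mathbf e=n$. ■

The dimension of $H$, and the distance within $H$ from $\bar X$ to each facet of $P$, are

$$D=n(k-1),\qquad r=\frac1{\sqrt{k(k-1)}} .$$

We will show that a polyhedron with few facets and many assignments contains a ball whose dimension is nearly $D$ and whose radius is nearly $r$. Both constants have to be sharp if Theorem 1 is to hold for every $\alpha>0$.

A *$\tau$-Gaussian* on an affine subspace $L$ is a normal vector with mean anywhere in $L$ and covariance $\tau^2I$ along $L$. The next proof combines two familiar devices. One is to pass to sections of larger Gaussian measure, as is done for symmetric bodies in discrepancy theory (see [19]). The other is to split space according to the nearest face, as in Steiner's formula.

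**Lemma 1** *Let $K\subseteq H$ be a nonempty polyhedron given by $M$ linear inequalities. Let $\rho>0$ and $0<m\le D$. Suppose that $K$ contains no ball of radius $\rho$ and dimension larger than $D-m$. Let $G$ be a $\tau$-Gaussian on $H$, and put $g=\Phi(\rho/\tau)$. Then for every $T>0$,*

$$\mathbb E\exp\Big(-\frac{T\,\mathrm{dist}(G,K)^2}{2\tau^2}\Big)\le g^m\Big(1+\frac2{\sqrt T}\Big)^M .\tag{4}$$

**Proof:** 1) Let $f_j$ be the supremum of $\Pr(G'\in K)$ over all $\tau$-Gaussians $G'$ on affine subspaces of codimension $j$ in $H$. We claim that $f_j\le g f_{j+1}$ for $j<m$.

Let $G'$ be such a Gaussian on $L$, with mean $X^0$. We may assume $K\cap L\ne\emptyset$. By hypothesis, some point of $L$ within distance $\rho$ of $X^0$ lies outside $K$. Separating it from $K\cap L$ gives a unit vector $U$ parallel to $L$ with $\langle U,X-X^0\rangle\le\rho$ on $K\cap L$.

Condition on $\langle U,G'-X^0\rangle$. If this value exceeds $\rho$, then $G'\notin K$. Otherwise $G'\in K$ has conditional probability at most $f_{j+1}$, because the conditional law is a $\tau$-Gaussian on a hyperplane of $L$. This proves the claim.

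Since every $f_j\le1$, we obtain $f_j\le g^{m-j}$ for all $0\le j\le D$.

2) For a nonempty face $F$ of $K$, including $K$ itself, let $G_F$ be the orthogonal projection of $G$ onto its affine hull. The point of $K$ nearest to $G$ lies in the relative interior of some face $F$, and then it equals $G_F$. So the left side of (4) is at most

$$\sum_F\mathbb E\Big[\mathbf 1_{\{G_F\in K\}}\exp\Big(-\frac{T\|G-G_F\|^2}{2\tau^2}\Big)\Big].$$

Let $F$ have dimension $D-j$. The two factors in its term are independent. The first has mean at most $f_j$. The vector $G-G_F$ is a $j$-dimensional $\tau$-Gaussian, so the second factor has mean at most $(1+T)^{-j/2}$.

The affine hull of $F$ is obtained by turning $j$ of the inequalities into equations, and it determines $F$. Hence there are at most $\binom Mj$ such faces, and the sum is at most

$$\sum_j\binom Mj g^{m-j}(1+T)^{-j/2}\le g^m\Big(1+\frac1{g\sqrt{1+T}}\Big)^M .$$

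As $g\ge1/2$, (4) follows. ■

**Lemma 2** *For every $k\ge2$ and $\eta\in(0,1)$ there is $c>0$ with the following property for all $n$. If a polyhedron $K\subseteq H$ is given by at most $3nk$ inequalities and contains at least $e^{-cn}k^n$ assignments, then $K$ contains a ball of radius $(1-\eta)r$ and dimension larger than $(1-\eta)D$.*

**Proof:** Put $\rho=(1-\eta)r$. The ratio $\Phi(-r/\tau)/\Phi(-\rho/\tau)$ tends to 0 as $\tau\downarrow0$. So we can fix $\tau$ with

$$k\,\Phi(-r/\tau)\le\beta/8,\qquad\text{where }\ \beta\stackrel{\rm def}{=}\eta\,\Phi(-\rho/\tau).$$

Set $T=(24k/\beta)^2$, and define $c>0$ by $T\sqrt{2c}/(2\tau^2)=\beta/4$. These numbers depend only on $k$ and $\eta$.

Let $G$ be the $\tau$-Gaussian on $H$ with mean $\bar X$. Its rows are independent, and each entry is negative with probability $\Phi(-r/\tau)$. Therefore

$$\Pr(G\in P)\ge(1-\beta/8)^n\ge e^{-\beta n/4}.$$

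Let $G^*$ be $G$ conditioned on lying in $P$. Given $G^*$, draw an assignment $X$ by sending each point $i$ independently to group $j$ with probability $G^*_{ij}$. Then $\mathbb E[X\mid G^*]=G^*$. The rows of $G^*$ are independent and have mean $\mathbf e^T/k$ by symmetry, so $X$ is uniform over all assignments.

Let $h(X)$ be the least number of rows in which $X$ differs from an assignment in $K$. Changing one row changes $h$ by at most 1. The bounded differences inequality [15] gives

$$e^{-cn}\le\Pr(h=0)\le\exp\big(-2(\mathbb Eh)^2/n\big),$$

so $\mathbb Eh\le n\sqrt{c/2}$. Squared distance to $K$ is convex, and hence

$$\mathbb E\,\mathrm{dist}(G^*,K)^2\le\mathbb E\,\mathrm{dist}(X,K)^2\le2\,\mathbb Eh\le n\sqrt{2c}.$$

Restrict the expectation in (4) to the event $G\in P$ and apply Jensen's inequality. This shows that the left side of (4) is at least $e^{-\beta n/4}e^{-\beta n/4}=e^{-\beta n/2}$.

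Suppose that $K$ contained no ball of the required kind. Lemma 1 with $m=\eta D\ge\eta n$ would bound the same quantity above by

$$\exp\big(-\eta n(1-g)+6nk/\sqrt T\big)=e^{-3\beta n/4}.$$

This is a contradiction. ■

## 3 A lower bound for concavity cuts.

### 3.1 From Tuy's cuts to covers.

We recall the construction of a cut at level $\gamma$ (see [9]). Take a simplicial cone that contains the current feasible region and whose apex $X^0$ has $s(X^0)\ge\gamma$. Extend each edge for as long as $s$ stays at least $\gamma$. The apex, the endpoints of the bounded edges and the directions of the unbounded edges form a simplex. The cut removes only points of this simplex.

If $Y$ is an unbounded direction, then $s(Y+X^0/t)\ge\gamma/t$ for all $t>0$. Upper semicontinuity gives $s(Y)\ge0$. Hence the simplex proves $\gamma$ at each of its points in $H$.

To certify the ratio $\alpha$, an algorithm cuts at $\alpha$ times the best value found so far, and this level is at least $\alpha\,\mathrm{OPT}$. When it stops with a proof, every clustering lies in one of its simplices. These simplices then form an $\alpha\,\mathrm{OPT}$-cover.

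The algorithm of [18] has $\alpha=1$ and uses cones at integer vertices. Our definition also allows fractional apexes and cones formed from earlier cuts. It includes conical algorithms, which discard a cone after enclosing its feasible part in a simplex on whose vertices $s$ is large enough. It also includes simplicial branch-and-bound, whose bound on a simplex is the affine interpolant $\sum_t\lambda_ts(Z_t)$.

### 3.2 Exponential size of covers.

**Theorem 1** *For every $k\ge2$ and $\alpha\in(0,1]$ there is $c=c(k,\alpha)>0$ such that, for the standard data with $n\ge2k$, every $\alpha\,\mathrm{OPT}$-cover has at least $e^{cn-k}$ simplices.*

**Proof:** Let $\eta=\alpha/8$, take $c$ from Lemma 2, and put $\gamma=\alpha(n-k)$. Then $\gamma\ge4\eta n$. By Proposition 1, it suffices to show that each simplex proves $\gamma$ at fewer than $e^{-cn}k^n$ assignments.

Fix a simplex with $p$ members, and let $K$ be the set of $X\in H$ at which it proves $\gamma$. Complete the pairs $(Z_t,\iota_t)$ to a basis of $\mathbb R^{nk+1}$. The coordinates of $(X,1)$ in this basis are affine functions of $X$. Membership in $K$ says that $p$ of these coordinates, the $\lambda_t(X)$, are nonnegative, that the others vanish, and that $\sum_t\lambda_t(X)s(Z_t)\ge\gamma$. This amounts to

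$$p+2(nk+1-p)+1\le3nk$$

inequalities.

Suppose that $K$ contains at least $e^{-cn}k^n$ assignments. By Lemma 2, it contains a ball $\{X^0+Y:Y\in L,\ \|Y\|\le\rho\}$. Here $\rho=(1-\eta)r$, and $L$ is a linear space of matrices with zero row sums and $\dim L>(1-\eta)D$. For $Y\in L$ write

$$\lambda_t(X^0+Y)=\lambda_t^0+\langle W_t,Y\rangle,\qquad W_t\in L .$$

Nonnegativity on the ball gives

$$\rho\,\|W_t\|\le\lambda^0_t .\tag{5}$$

Moreover, $Y=\sum_t\langle W_t,Y\rangle Z_t$ for all $Y\in L$. Take the inner product with $Y$ and sum over an orthonormal basis of $L$. We get

$$\dim L=\sum_t\langle W_t,Z_t\rangle .\tag{6}$$

In a vector of length $k$ with sum zero, the square of each entry is at most $1-1/k$ times the squared norm. So each column of a matrix $W\in L$ has norm at most $\sqrt{1-1/k}\,\|W\|$. For admissible $Z$, the Cauchy–Schwarz inequality now gives

$$\langle W,Z\rangle\le\sqrt{1-1/k}\,\|W\|\sum_j\|\mathbf z_j\|\le\sqrt{1-1/k}\,\|W\|\sqrt{(\mathbf e^TZ\mathbf e)\,q(Z)} .$$

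Insert this and (5) into (6). Applying Cauchy–Schwarz again, and then (3) at $X^0$, we find

$$\rho\dim L\le\sqrt{1-1/k}\,\sum_t\lambda_t^0\sqrt{(\mathbf e^TZ_t\mathbf e)\,q(Z_t)}\le\sqrt{1-1/k}\,\sqrt{n(n-\gamma)} .$$

The left side exceeds $(1-\eta)^2rD=(1-\eta)^2n\sqrt{1-1/k}$. Hence $n-\gamma>(1-\eta)^4n\ge(1-4\eta)n$. This contradicts $\gamma\ge4\eta n$. ■

**Remark 1** The range of $\alpha$ cannot be enlarged. For any data, the simplex with vertex $0$ and the $nk$ coordinate directions proves the bound $0$ on all of $P$.

**Remark 2** Every clustering of the standard data is optimal, so the local optimality conditions of [18] discard none of them. Identifying the $k!$ relabelings of a clustering saves at most a factor $k!$. On the other hand, the bound is not caused by ties, as §5 shows.

## 4 The exact exponent for general certificates.

### 4.1 The lower bound.

We use a union bound of the kind applied to balls in [7]. The constant comes from the Kearns–Saul inequality ([12]; see [3] for a proof). It states that a Bernoulli variable $x$ with mean $p\in(0,1)$ satisfies

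$$\mathbb E\,e^{t(x-p)}\le e^{vt^2/2}\quad(t\in\mathbb R),\qquad v=\frac{1-2p}{2\ln((1-p)/p)},\tag{7}$$

where $v=1/4$ if $p=1/2$. For $p=1/k$ we have $(1-1/k)^2/(2v)=\Lambda_k$.

**Theorem 2** *Let $n>k\ge2$ and $\varepsilon\in[0,1]$. For the standard data, every $(1-\varepsilon)\mathrm{OPT}$-certificate has size at least*

$$\exp\Big(\frac{\Lambda_k}{\varepsilon+k/n}-k\Big).$$

**Proof:** Put $\gamma=(1-\varepsilon)(n-k)$, so that $0<n-\gamma\le\varepsilon n+k$. Discard the zero matrix if it occurs. Scale the other members $Z_1,\dots,Z_m$ so that $\mathbf e^TZ_t\mathbf e=n$. By (3), the coefficients in (2) then sum to 1.

Let $v$ be as in (7) with $p=1/k$. Put $\tau=(1-1/k)/(v(n-\gamma))$ and

$$F(X,Z)=\tau\langle X-\bar X,Z\rangle-\tfrac12v\tau^2n\,q(Z).$$

For a member $Z$ of the certificate and $\mathbf y_j=\tau n\,\mathbf z_j/N(\mathbf z_j)$, this is the convex combination

$$F(X,Z)=\sum_{j:\,\mathbf z_j\neq\mathbf 0}\frac{N(\mathbf z_j)}n\Big[(\mathbf x_j-\mathbf e/k)^T\mathbf y_j-\tfrac12v\|\mathbf y_j\|^2\Big].$$

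Let $X$ be a uniform assignment. The entries within a column are independent, so by (7) the exponential of each bracket has mean at most 1. Convexity of the exponential gives $\mathbb E\,e^{F(X,Z)}\le1$.

If $X$ is a clustering, then (2), (3) and $\langle X-\bar X,X\rangle=n(1-1/k)$ give

$$\max_tF(X,Z_t)\ge\sum_t\lambda_tF(X,Z_t)\ge\tau n(1-1/k)-\tfrac12v\tau^2n(n-\gamma)=\frac{\Lambda_kn}{n-\gamma}.$$

A uniform assignment is a clustering with probability at least $e^{-k}$. By Markov's inequality and the union bound, $e^{-k}\le m\exp(-\Lambda_kn/(n-\gamma))$. ■

### 4.2 Unbiased estimates of one assignment variable.

For the upper bound, we will replace each 0–1 variable by a random number with the same mean. Its variance determines the loss in (2). Its divergence from a fixed reference law determines the size of the certificate. We first find the trade-off between these two quantities. Define

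$$\varphi(p)=\begin{cases}\dfrac{p(1-p)^2}{1-2p}\ln\dfrac{1-p}p&0<p<\tfrac12,\\[2mm] (1-p)/2&\tfrac12\le p\le1 .\end{cases}$$

**Proposition 2** *The function $\varphi$ is nonnegative, differentiable and concave on $(0,1]$, and $k\varphi(1/k)=\Lambda_k$.*

**Proof:** Nonnegativity and the last identity are immediate. Let

$$h(p)=\int_0^1\Big(\frac tp+\frac{1-t}{1-p}\Big)^{-1}dt\qquad(0<p<1).$$

Weighted harmonic means are concave, so $h$ is concave. It is also smooth and symmetric about $1/2$. Thus $h'\ge0$ on $(0,1/2]$ and $h'(1/2)=0$.

Integration shows that $\varphi=(1-p)h$ on $(0,1/2]$. On this interval $\varphi''=(1-p)h''-2h'\le0$. At $1/2$ the left derivative is $-h(1/2)=-1/2$, which is the slope of the second piece. ■

For the rest of §4, fix $\eta\in(0,1)$. Let $\ell$ be the tangent line of $\varphi$ at $1/k$, raised by $\eta$. Then

$$\ell\ge\varphi+\eta\ \text{ on }(0,1],\qquad \ell(0)\ge\eta,\qquad \ell(1)+(k-1)\ell(0)=\Lambda_k+k\eta .\tag{8}$$

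For $\theta>0$ and probability measures $\mu\ll\nu$, the Rényi divergence of order $1+\theta$ is

$$\mathrm{Ren}_\theta(\mu\|\nu)=\frac1\theta\ln\int\Big(\frac{d\mu}{d\nu}\Big)^{1+\theta}d\nu .$$

It is nonnegative and additive over product measures, and it does not increase when one measurable map is applied to both measures [22]. By Hölder's inequality, every event $\Omega$ satisfies

$$\nu(\Omega)\ge e^{-\mathrm{Ren}_\theta(\mu\|\nu)}\,\mu(\Omega)^{1+1/\theta}.\tag{9}$$

A *channel* is a triple $(\mu_0,\mu_1,\nu)$ of laws on $\mathbb R$ in which $\mu_b$ has mean $b$. A nonnegative vector $(V_0,V_1,R_0,R_1)$ is a *$\theta$-profile* if, for every *scale* $t>0$, some channel satisfies

$$\mathrm{Var}(\mu_b)\le V_b/t,\qquad \mathrm{Ren}_\theta(\mu_b\|\nu)\le tR_b\qquad(b=0,1).$$

**Lemma 3** *There is $\theta>0$, depending only on $k$ and $\eta$, such that for every $u>0$ some $\theta$-profile satisfies*

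$$uV_b+R_b\le u\,\ell(b)+b\qquad(b=0,1).\tag{10}$$

**Proof:** 1) The set of $\theta$-profiles is invariant under $(V,R)\mapsto(V/t,tR)$. It is also convex. Indeed, given two profiles and $w\in(0,1)$, run their channels independently at scales $wt$ and $(1-w)t$, and average the outputs with weights $w$ and $1-w$. This realizes the convex combination at scale $t$.

2) Write $V(p)=(1-p)V_0+pV_1$, and define $R(p)$ in the same way. We claim that, for some $\theta>0$, every $p\in(0,1]$ has a $\theta$-profile with

$$V(p)R(p)<p\,\ell(p).\tag{11}$$

We use two families of channels. In the *normal* family, the laws $\mu_0,\mu_1,\nu$ have variance $1/t$ and means $0,1,p_0$. The profile is

$$V_b=1,\qquad R_b=(1+\theta)(b-p_0)^2/2 .$$

In the *Poisson* family, fix $0\le\rho_0<\rho_1$ and output $(J/t-\rho_0)/(\rho_1-\rho_0)$. Here $J$ is Poisson, with mean $t\rho_b$ under $\mu_b$ and mean $t$ under $\nu$. The profile is

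$$V_b=\frac{\rho_b}{(\rho_1-\rho_0)^2},\qquad R_b=\frac{\rho_b^{1+\theta}-(1+\theta)\rho_b+\theta}\theta .$$

As $\theta\downarrow0$, this $R_b$ tends to $\rho_b\ln\rho_b-\rho_b+1$.

For each $p_0\in[0,1]$ we choose one of these and compute the limit of $V(p)R(p)/p$ as $(p,\theta)\to(p_0,0)$.

- For $p_0\ge1/2$, take the normal family. The limit is $(1-p_0)/2=\varphi(p_0)$.
- For $0<p_0<1/2$, take the Poisson family with $\rho_1=1/\rho_0=(1-p_0)/p_0$. Then $(1-p_0)\rho_0+p_0\rho_1=1$. So $V(p_0)=p_0^2(1-p_0)^2/(1-2p_0)^2$ and $R(p_0)\to(1-2p_0)\ln\rho_1$. The limit is again $\varphi(p_0)$.
- For $p_0=0$, take the Poisson family with $\rho_0=0$ and $\rho_1=2/\eta$. Then $V(p)=p\eta/2$ and $R_0=1$. The limit is $\eta/2$.

By (8), each limit is less than $\ell(p_0)$. So (11) holds for all positive $p$ in a neighborhood of $p_0$ and all sufficiently small $\theta$. Finitely many such neighborhoods cover $[0,1]$, and the claim follows. Fix this $\theta$.

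3) Suppose that no profile satisfies (10) for some $u$. The pairs $(uV_b+R_b-u\ell(b)-b)_{b=0,1}$ then form a convex set disjoint from the nonpositive quadrant. Separation gives $p\in[0,1]$ such that every profile satisfies $uV(p)+R(p)\ge u\ell(p)+p$. Taking the infimum over rescalings, we get

$$2\sqrt{uV(p)R(p)}\ge u\,\ell(p)+p$$

for every profile. If $p=0$, this fails for the Poisson profile with $V_0=0$. If $p>0$, the right side is at least $2\sqrt{up\,\ell(p)}$, which contradicts (11). ■

### 4.3 Construction of the certificate.

The last step of the construction uses the $\varepsilon$-net theorem [8, 13] in the following form. For a random point of $\mathbb R^{n+1}$ and $0<\kappa<1/e$, a sample of $O((n/\kappa)\ln(1/\kappa))$ independent copies meets, with positive probability, every closed halfspace of probability at least $\kappa$. Naszódi [16] applies it in a similar way to approximate convex bodies.

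**Theorem 3** *For every $k\ge2$ and $\delta>0$ there is $C=C(k,\delta)$ with the following property. Take any $n$ points in any dimension, at least $k+1$ of them distinct, and any $\varepsilon\in(0,1]$. Then some set of at most*

$$n^C\exp\Big(\frac{\Lambda_k+\delta}\varepsilon\Big)$$

*admissible matrices proves $s(X)-\varepsilon\,\mathrm{OPT}$ at every assignment $X$. In particular, it is a $(1-\varepsilon)\mathrm{OPT}$-certificate.*

**Proof:** Choose $\eta\in(0,1)$ with $(1+\eta)^5(\Lambda_k+k\eta)\le\Lambda_k+\delta$, and put

$$B=(1+\eta)^4(\Lambda_k+k\eta)/\varepsilon .$$

Take $\theta$ from Lemma 3. Fix one profile satisfying (10) for each $u>0$, and one channel for each such profile and each scale.

Scale the data so that $\mathrm{OPT}=n/\eta$. Let $S_1,\dots,S_k$ be the groups of an optimal clustering. Let $\mathbf v_i$ be $\mathbf a_i$ minus the centroid of its group, and put $w_i=\lfloor\|\mathbf v_i\|^2\rfloor+1$. The $w_i$ are positive integers, and

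$$\sum_iw_i\le\mathrm{OPT}+n=(1+\eta)\mathrm{OPT}\le2n/\eta .\tag{12}$$

We treat one column at a time. For a nonzero $\mathbf x\in\{0,1\}^n$, write

$$N=N(\mathbf x),\qquad Q=\sum_iw_i\,\ell(x_i),\qquad \Gamma=\Gamma(\mathbf x)=(1+\eta)^3Q/B .$$

By (8), $Q$ and $\Gamma$ are positive. The number $\Gamma$ is the loss that we allow in this column.

**1) A random estimate of $\mathbf x$.** Give point $i$ the profile belonging to $u_i=w_iN/Q$. Let $V^{(i)}$ and $R^{(i)}$ be its entries with index $b=x_i$. Summing (10) over $i$ gives

$$\frac NQ\sum_iw_iV^{(i)}+\sum_iR^{(i)}\le2N .$$

Put $y=\sum_iR^{(i)}/N$. Then $0\le y\le2$ and $\sum_iw_iV^{(i)}\le(2-y)Q$. Let $y'=\eta(\lfloor y/\eta\rfloor+1)$, so that $y<y'\le y+\eta$.

Run the $n$ channels independently at scale $B/(y'N)$. To the $i$th output, under each of its three laws, add an independent centered normal variable of variance $\eta QN/(nw_iB)$. Call the resulting vector $\boldsymbol\xi$. Let $\mu$ be its law when channel $i$ uses $\mu_{x_i}$, and let $\nu$ be its law when every channel uses its reference law.

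Since $(2-y)y'\le(1+\eta/2)^2$ and $(1+\eta/2)^2+\eta\le(1+\eta)^2$, we have

$$\mathbb E_\mu\boldsymbol\xi=\mathbf x,\qquad \mathrm{Ren}_\theta(\mu\|\nu)\le B,\qquad \sum_iw_i\mathrm{Var}_\mu(\xi_i)\le(1+\eta)^2\frac{QN}B .\tag{13}$$

In particular, $\mathrm{Var}_\mu(\xi_i)\le4QN/(w_iB)$. So the added normal variable accounts for at least the fraction $\eta/(4n)$ of the variance of each $\xi_i$.

Define the *type* of $\mathbf x$ to consist of the numbers $N_h=\sum_{i\in S_h}x_i$ for $h=1,\dots,k$, the integer $\sum_iw_ix_i$, and $y'$. The type determines $N$ and $Q$, because $\ell$ is affine. Hence it determines $\nu$. By (12), the number of types is at most

$$(n+1)^k(2n/\eta+1)(2/\eta+1).\tag{14}$$

**2) The loss in the objective.** Define $\mathbf z=\mathbf z(\boldsymbol\xi)$ by

$$z_i=\xi_i+\frac1{|S_h|}\Big(N_h-\sum_{l\in S_h}\xi_l\Big)\qquad(i\in S_h).$$

This affine map depends only on the type, and it sends $\mathbf x$ to $\mathbf x$. On each $S_h$, both the numbers $z_i-x_i$ and the vectors $\mathbf v_i$ sum to zero. Therefore $N(\mathbf z)=N$ and

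$$\sum_i(z_i-x_i)\mathbf a_i=\sum_i(z_i-x_i)\mathbf v_i=\sum_i(\xi_i-x_i)\mathbf v_i .$$

By (1), the difference $\sigma(\mathbf z)-\sigma(\mathbf x)$ equals a linear form in $\boldsymbol\xi-\mathbf x$ minus

$$\Delta=\frac1N\Big\|\sum_i(\xi_i-x_i)\mathbf v_i\Big\|^2 .$$

Independence, $\|\mathbf v_i\|^2\le w_i$ and (13) give $\mathbb E_\mu\Delta\le\Gamma/(1+\eta)$.

**3) Halfspaces.** For $\mathbf f\in\mathbb R^n$ and $f_0\ge0$, put

$$Y=\mathbf f^T(\mathbf z-\mathbf x)+f_0\big(\sigma(\mathbf z)-\sigma(\mathbf x)+\Gamma\big).$$

We claim that

$$\mu(Y\ge0)\ge\frac{\eta^3}{700\,n}.\tag{15}$$

By step 2, $Y=U+f_0(\Gamma-\Delta)$, where $U$ is a linear form in $\boldsymbol\xi-\mathbf x$. Take expectations under $\mu$, and put

$$\omega=(\mathbb EU^2)^{1/2},\qquad\beta=f_0\Gamma,\qquad m=\mathbb EY_+ .$$

First, $m\ge\mathbb EY\ge\beta\eta/2$. Second, $U$ is the sum of a centered normal variable of variance at least $\eta\omega^2/(4n)$ and an independent centered variable. Jensen's inequality therefore gives $\mathbb EU_+\ge\omega\sqrt{\eta/(8\pi n)}$. Since $U_+\le Y_++f_0\Delta$, we also have $\mathbb EU_+\le m+\beta\le3m/\eta$. Finally, $Y_+\le|U|+\beta$. Together these yield

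$$(\mathbb EY_+^2)^{1/2}\le\omega+\beta\le\frac{5m}\eta\sqrt{\frac{8\pi n}\eta}.$$

If $m>0$, Cauchy–Schwarz gives $\mu(Y>0)\ge m^2/\mathbb EY_+^2\ge\eta^3/(200\pi n)$. If $m=0$, then $\omega=f_0=0$ and $Y=0$ almost surely. This proves (15).

By (9), (13) and (15),

$$\nu(Y\ge0)\ge\kappa\stackrel{\rm def}{=}e^{-B}\Big(\frac{\eta^3}{700\,n}\Big)^{1+1/\theta}.\tag{16}$$

**4) A finite set.** For each type, apply the $\varepsilon$-net theorem to the random point $(\mathbf z,\sigma(\mathbf z))$, with $\boldsymbol\xi$ drawn from $\nu$. We obtain $O((n/\kappa)\ln(1/\kappa))$ vectors $\mathbf z^t$, each with positive sum. By (16), for every $\mathbf x$ of this type and every $(\mathbf f,f_0)$ with $f_0\ge0$, one of these vectors has $Y\ge0$.

It follows that $(\mathbf x,\sigma(\mathbf x)-\Gamma)$ belongs to the polyhedron

$$\mathrm{conv}\{(\mathbf z^t,\sigma(\mathbf z^t))\}+\big(\{\mathbf 0\}\times(-\infty,0]\big).$$

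Otherwise, strict separation would give $(\mathbf f,f_0)$ with $f_0\ge0$ and $Y<0$ at every $\mathbf z^t$. Thus there are $\lambda_t\ge0$ with

$$\mathbf x=\sum_t\lambda_t\mathbf z^t,\qquad\sum_t\lambda_t\sigma(\mathbf z^t)\ge\sigma(\mathbf x)-\Gamma(\mathbf x).\tag{17}$$

The certificate consists of all matrices that have one of these vectors, of any type, in one column and zeros elsewhere. Given an assignment $X$, add (17) over its nonzero columns. Each row of $X$ has one 1 and $k-1$ zeros. So by (8) and (12), the total loss is at most

$$\frac{(1+\eta)^3}B\,(\Lambda_k+k\eta)\sum_iw_i\le\varepsilon\,\mathrm{OPT}.$$

By (14) and (16), the number of matrices is at most $n^{C'}(1+B)e^B$, where $C'$ depends only on $k$ and $\eta$. Constant factors are absorbed because $n\ge3$. Finally, $(1+B)e^B\le e^{(1+\eta)B}/\eta$ and $(1+\eta)B\le(\Lambda_k+\delta)/\varepsilon$. ■

**Corollary 1** *Fix $k\ge2$. Let $m_k(n,\varepsilon)$ be the largest, over data sets of $n$ points in any dimension, of the least size of a $(1-\varepsilon)\mathrm{OPT}$-certificate. If $\varepsilon n\to\infty$ and $\varepsilon\ln n\to0$, then*

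$$\varepsilon\ln m_k(n,\varepsilon)\to\Lambda_k .$$

**Proof:** For every $\delta>0$, Theorems 2 and 3 give

$$\frac{\Lambda_k}{1+k/(\varepsilon n)}-\varepsilon k\le\varepsilon\ln m_k(n,\varepsilon)\le\Lambda_k+\delta+C(k,\delta)\,\varepsilon\ln n .$$

Pass to the limit, and then let $\delta\downarrow0$. ■

## 5 Examples

1. *Data without ties.*

Let $n\ge2k$, $\alpha\in(0,1]$ and $\zeta=\alpha/8$. Take any $n$ unit vectors whose Gram matrix $A$ has all eigenvalues at least $1-\zeta$. We show that every $\alpha\,\mathrm{OPT}$-cover for these data has at least $\exp(c(k,\alpha/2)\,n-k)$ simplices.

The vectors are linearly independent, so the admissible matrices are those of Proposition 1. Let $s_0$ be the objective for the standard data. By (1),

$$s(Z)\le\zeta\,\mathbf e^TZ\mathbf e+(1-\zeta)s_0(Z).$$

A clustering has value $\mathrm{tr}(A(I-\Pi))$, where $\Pi$ is the orthogonal projector onto the span of its $k$ columns. Hence $\mathrm{OPT}\ge(1-\zeta)(n-k)$. So an $\alpha\,\mathrm{OPT}$-cover is also a cover for the standard data at level

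$$\frac{\alpha\,\mathrm{OPT}-\zeta n}{1-\zeta}\ge\Big(\alpha-\frac{2\zeta}{1-\zeta}\Big)(n-k)\ge\frac\alpha2(n-k),$$

and Theorem 1 applies.

For instance, take arbitrary unit vectors $\mathbf u_i$. Form $\mathbf a_i$ by appending $\sqrt\zeta\,\mathbf u_i$ to $\sqrt{1-\zeta}$ times the $i$th coordinate vector. The value of a clustering is then $(1-\zeta)(n-k)$ plus $\zeta$ times its value for the $\mathbf u_i$. If the $\mathbf u_i$ take exactly $k$ distinct values, the optimal partition is unique, and the exponential bound still holds.

2. *The size of the exponent.*

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\Lambda_k$ | 0.500 | 0.924 | 1.236 | 1.479 | 2.225 |

For large $k$, $\Lambda_k=\ln k-O(1/k)$, so $\exp(\Lambda_k/\varepsilon)$ is roughly $k^{1/\varepsilon}$. For the standard data with $n=3000$ and $k=3$, Theorem 2 shows that a gap of one percent needs more than $e^{81}>10^{35}$ evaluations of $s$. By contrast, the semidefinite relaxation of Peng and Wei [17] is exact on these data, since its trace constraint fixes its objective at $n-k$.

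## 6 Conclusion

For a fixed number of clusters, covers by simplices need exponential size in the worst case to certify any constant fraction of the MSSC optimum. This applies to the cutting algorithm of Peng and Xia and to every other choice of simplicial cones. General certificates based on concavity have polynomial size at every fixed tolerance, and their dependence on the tolerance has the exact exponent $\Lambda_k$.

The lower bounds concern the objective $s$ of [18] and data whose dimension grows with $n$. They do not address other concave extensions of the discrete objective, and Theorem 1 does not cover cuts from nonsimplicial cones. We have not optimized $c(k,\alpha)$, which our proof makes very small, or $C(k,\delta)$. Theorem 3 shows that small certificates exist. Whether an outer approximation algorithm can find and verify them in comparable time remains open.

## References

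[1] D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.*, 75:245–248, 2009.

[2] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102:651–659, 1988.

[3] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 18(3):1–7, 2013.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[5] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[7] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. arXiv:1911.07971, 2019.

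[8] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[9] R. Horst and H. Tuy. *Global Optimization*. Springer-Verlag, Berlin, 1993.

[10] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. 10th Symposium on Computational Geometry*, pages 332–339, 1994.

[11] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[12] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, pages 311–319, 1998.

[13] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 7:163–173, 1992.

[14] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 57(2), 2010.

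[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. arXiv:1705.07754, 2017.

[17] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18:186–205, 2007.

[18] J. Peng and Y. Xia. A cutting algorithm for the minimum sum-of-squared error clustering. In *Proc. SIAM International Conference on Data Mining*, 2005.

[19] V. Reis and T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Structures Algorithms*, 62:667–688, 2023.

[20] M. Ryner, J. Kronqvist, and J. Karlsson. A cutting plane algorithm for globally solving low dimensional k-means clustering problems. arXiv:2402.13595, 2024.

[21] H. Tuy. Concave programming under linear constraints. *Soviet Mathematics*, 5:1437–1440, 1964.

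[22] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory*, 60:3797–3820, 2014.
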